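# Learning Convex Polyhedra from Their Views: Sample Size and Coordinate Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A line drawing of a convex polyhedron is a plane graph. Fannes and Ramon showed that plane graph patterns with $s$ vertices can be learned from $O(s)$ examples, and proposed to extend their analysis to opaque polyhedra and to projections that do not preserve faces. We show that the linear bound fails in both settings. The VC dimension is $\Theta(s\log s)$, even when the graph of the polyhedron is known to be a prism.

For opaque polyhedra we also prove unconditional lower bounds on the size of a three-dimensional hypothesis. A polyhedron with at most $s$ vertices and rational coordinates can need $2^{\Omega(s)}$ bits to have error below $1/20$. Under parallel projection, for every fixed $K\ge2$, one with $Ks$ vertices can need $2^{s^{\Omega(1)}}$ bits to reproduce even a $1/K$ fraction of the examples. Deciding whether a consistent polyhedron with at most $s$ vertices exists is $\exists\mathbb R$-complete.

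**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** PAC Learning, Plane Graphs, Convex Polyhedra, VC Dimension

## 1. INTRODUCTION

Segmenting a picture gives a plane graph, but the object in the picture is usually a solid, and its graph changes with the viewpoint. It is natural to ask which guarantees for learning plane graphs survive when the concept is the solid.

Fannes and Ramon [10] proved that plane patterns with at most $s$ vertices are PAC learnable from a sample of size linear in $s$. In their Section 6 they turn to projections. They observe that a transparent convex polyhedron, projected so that its faces are preserved, reduces to the plane case. Only its graph matters, so $O(s)$ examples suffice, and the hypothesis can be built with $O(s)$ bits per coordinate [18]. They leave open the case of opaque objects and that of projections which do not preserve faces.

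The views of a polyhedron form its aspect graph, whose size is well understood [17]. We know of no earlier bounds for learning from them. If the examples are points labeled inside or outside, convex polyhedra with $s$ faces have VC dimension $O(s)$ [4], and an extra logarithm appears only from dimension four [3].

Exact realization of a planar order type is $\exists\mathbb R$-complete [15, 19] and can require exponentially many bits [12]. A PAC hypothesis, however, may be wrong on a constant fraction of the examples. Approximate realization has been studied recently. Stade [20] proved a PCP theorem for $\exists\mathbb R$ and showed that satisfying most of a system of equations can require superpolynomial algebraic degree. Dorfer et al. [5] extended hardness of approximation to order types. Precision bounds for drawings with many crossings, at errors that vanish with the size, appear in [21].

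This paper shows that neither linear bound of the face-preserving case survives.

- **Sample size.** The VC dimension is $\Theta(s\log s)$ for opaque and for wireframe drawings, under parallel and under perspective projection (Theorem 1).
- **Hypothesis size.** For opaque drawings, a rational polyhedron with at most $s$ vertices can need $2^{\Omega(s)}$ bits at constant error (Theorem 2). Thus the exponent known for exact realization of order types is reached at constant error, and the proof needs no PCP theorem. Under parallel projection, a bound of $2^{s^{\Omega(1)}}$ holds for any constant accuracy and any constant factor more vertices (Theorem 4).

Section 2 gives the definitions and Section 3 determines the sample size. Section 4 treats hypotheses with at most $s$ vertices, including the consistency problem. Section 5 treats larger hypotheses, and Section 6 concludes.

## 2. PRELIMINARIES

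### 2.1 Polyhedra and Plane Graphs

**Cameras.** A *polyhedron* is a three-dimensional convex polytope $P$. A *perspective camera* is a point $c\notin P$. A *parallel camera* is a direction $d$, pointing towards the observer. Cameras are always *generic*: they lie on, or are parallel to, no plane through three vertices. A face with outer normal $\nu$ and plane $\langle\nu,x\rangle=\lambda$ is *visible* if $\langle\nu,c\rangle>\lambda$, respectively $\langle\nu,d\rangle>0$.

**Drawings.** The *view* from a camera is the projection of the visible faces. Its bounded faces correspond to the visible faces of $P$. The *wireframe* is the projection of all edges, with a new vertex at each crossing. The outer cycle of either drawing is the *silhouette*, which separates the visible from the hidden faces on $P$.

Drawings are unlabeled plane graphs, taken up to orientation-preserving homeomorphism of the plane. The proofs also hold if mirror images are identified. Every parallel drawing is also a perspective drawing, from a distant point.

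**Sign vectors.** A list of vectors $\nu_1,\dots,\nu_n\in\mathbb R^3$ *takes* $\sigma\in\{+,-\}^n$ at $d$ if each $\langle\nu_i,d\rangle$ has sign $\sigma_i$. The list is *sorted* if $\nu_i=(1,a_i,b_i)$ with $a_1<\dots<a_n$. A direction is *upward* if its third coordinate is positive.

Given finitely many points and affine functions in a plane, let $\Lambda$ be a line that has all the points strictly on one side and meets the zero lines in distinct points. Choose affine coordinates in which $\Lambda$ is $Y=0$ and the points have $Y>0$. Up to numbering and nonzero factors, the functions are $X+a_i+b_iY$. They thus form a sorted list, evaluated at the upward directions $(X,1,Y)$. We call this *sorting along* $\Lambda$.

**Plates.** Let $\nu_i=(u_i,c_i)\in\mathbb R^2\times\mathbb R$ for $i\in\mathbb Z_M$, with $M>4$. Suppose the $u_i$ are nonzero and have distinct directions, in counterclockwise order with gaps less than $\pi$. The *plate* with these normals is
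$$\{(x,z)\in\mathbb R^2\times\mathbb R:\ |z|\le h,\ \ \langle u_i,x\rangle+c_iz\le|u_i|\text{ for all }i\}.$$
Its section at $z=0$ is an $M$-gon circumscribed about the unit circle. We take $h>0$ so small that the plate is combinatorially a prism, with a top, a bottom and $M$ sides. A *symmetry* of $\mathbb Z_M$ is a rotation or a reflection.

**Lemma 1.** *Suppose the normals take $\tau$ at an upward direction $d$. For small $h$, the view and the wireframe of the plate from generic directions near $d$ depend only on $\tau$.*

*Proof.* The view consists of the top and the sides with $\tau_i=+$.

For the wireframe, scale $d$ to have third coordinate 1 and project along it to $z=0$. The top and the bottom become the polygons $\langle u_i,x\rangle\le|u_i|\mp h\langle\nu_i,d\rangle$. Away from the corners of the middle section, their boundaries are disjoint parallel segments.

Near the corner between sides $i$ and $i+1$, use the coordinates $\langle u_j,x\rangle-|u_j|$ for $j=i,i+1$. The drawing there consists of the boundaries of the quadrants $\{\xi\le w\}$ and $\{\xi\le-w\}$ and the segment from $-w$ to $w$, where $w$ has signs $(\tau_i,\tau_{i+1})$. Rescaling the axes shows that only these signs matter. The same $h$ works in a neighborhood of $d$. ☐

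### 2.2 Concept Classes

The *view concept* of $P$ is the set of its views, and its *wireframe concept* is the set of its wireframes. Each has a parallel and a perspective version. The *scene concept* of $P$ is the set of plane graphs that contain a parallel view of $P$ as a plane subgraph, with bounded faces mapped to bounded faces. Letting $P$ range over the polyhedra with at most $s$ vertices gives five concept classes.

PAC learning, error and VC dimension are as in [10]. A rational number has *$b$ bits* if its numerator and denominator have at most $b$ bits each. Logarithms are binary.

## 3. THE SAMPLE SIZE FOR LEARNING FROM PROJECTIONS

The upper bound follows the method of Goodman and Pollack [11].

**Lemma 2.** *Each of the five classes contains $s^{O(s)}$ concepts.*

*Proof.* Write $\hat x=(x,1)$ for a point and $\hat d=(d,0)$ for a direction. For each triple $I=(i,j,k)$ of vertices, define $w_I\in\mathbb R^4$ by $\langle w_I,\cdot\rangle=\det(\hat x_i,\hat x_j,\hat x_k,\cdot)$. The signs of $\langle w_I,\hat x_l\rangle$ determine the faces of $P$. For a camera $c$, the signs of $\langle w_I,\hat c\rangle$ determine the visible faces and the orientation of each projected triple. Hence they determine the view.

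They also determine the wireframe. The orientations give the silhouette, the crossing pairs and the rotations at vertices and crossings. The edges crossing a given edge are all hidden or all visible, so they do not cross each other. Of two such edges, one lies on one side of the line through the other, and this fixes the order of their crossings.

The set of sign vectors attained by cameras is determined by the oriented matroid of the $w_I$ and $(0,0,0,1)$, that is, by the signs of their $4\times4$ determinants [2]. So the concept is determined by the signs of $O(s^{12})$ polynomials of degree at most 12 in at most $3s$ variables. Finally, $m\ge v\ge 2$ polynomials of degree at most $D$ in $v$ variables have at most $(50Dm/v)^v$ sign patterns [13, Theorem 6.2.1]. ☐

For the lower bound we first shatter a set of grid points by unions of short segments. That $k$-fold unions can gain a factor $\log k$ is due to Eisenstat and Angluin [7]. We need a version with straight lines, and use Elekes' grid [8].

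Let $L\ge3$ be an integer, and put $q=2^L$, $t=8qL$ and $\Gamma=\{1,\dots,t\}\times\{1,\dots,2qt\}$. Consider the $k=q^2t$ lines $y=ax+b$ with integers $1\le a\le q$ and $1\le b\le qt$. Each contains $t$ points of $\Gamma$, which we cut into $8q$ *blocks* of $L$ consecutive points. A *selection* picks one block on every line.

**Lemma 3.** *The unions of selections shatter a set $\Gamma_0\subseteq\Gamma$ with $|\Gamma_0|\ge Lk/10$.*

*Proof.* Let $U$ be the union of a uniformly random selection, and let $z_\ell$ be the number of blocks of line $\ell$ contained in $U$.

Fix a block of $\ell$. Each of its points lies on at most $q$ lines, so it is covered by a block of another line with probability at most $1/8$. These $L$ events involve disjoint sets of lines and are independent. Therefore $\mathbb E z_\ell\le1+8q\cdot8^{-L}\le2$.

By Markov's inequality, at least half of the selections have $\sum z_\ell\le4k$. A union with this property comes from at most $\prod z_\ell\le4^k$ selections. Since $|\Gamma|=16Lk$, the number of different unions is at least
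$$\frac{(8q)^k}{2\cdot4^k}\ \ge\ q^k\ =\ 2^{|\Gamma|/16}.$$
The binary entropy of $1/160$ is less than $1/16$. By the Sauer–Shelah lemma, some set of more than $|\Gamma|/160$ points is shattered. ☐

Next we bend the grid, so that a slight tilt of a line cuts off any one of its blocks.

**Lemma 4.** *There are $n\le2k$, sign vectors $\sigma_p\in\{+,-\}^n$ and upward directions $d_p$, for $p\in\Gamma_0$, with the following property. For every $T\subseteq\Gamma_0$, some sorted list takes $\sigma_p$ at $d_p$ for all $p\in T$, and takes $\sigma_p$ nowhere for $p\notin T$.*

*Proof.* For small $\eta>0$, move $p=(i,j)$ to $p^*=(i+\eta i^2,j)$. Consider a line $\ell:y=ax+b$, and the block whose abscissas lie between the half-integers $\alpha<\beta$. Put $u=(Y-b)/a$ and define the affine *block function*
$$g(X,Y)=X-u-\eta\big((\alpha+\beta)u-\alpha\beta\big).$$
If $p\in\ell$, then $g(p^*)=\eta(i-\alpha)(i-\beta)$, which is negative exactly on the block. If $p\notin\ell$, then $|i-u|\ge1/q$, so for small $\eta$ the sign of $g(p^*)$ is that of $i-u$. Set the entry of $\sigma_p$ for $\ell$ to $+$ in the first case and to the sign of $i-u$ in the second.

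Add the *pins* $X-i-\eta i^2\pm\gamma$ for each column and $Y-j\pm\gamma$ for each row. Their entries in $\sigma_p$ are their signs at $p^*$. Take $0<\gamma<1/2$ so small that no block function vanishes on any square $p^*+[-\gamma,\gamma]^2$. A selection now gives $n=k+2t+4qt\le2k$ functions.

If $p$ is not covered by the selection, these functions have signs $\sigma_p$ at $p^*$. Conversely, suppose their homogenizations have signs $\sigma_p$ at some vector. The two pins of the column of $p$ force the homogenizing coordinate to be positive, so the vector represents a point. The four pins of $p$ place this point in the square around $p^*$. The selected block functions therefore have the prescribed signs at $p^*$ itself, and $p$ is not covered.

Fix a line $\Lambda$ that has $\Gamma$ strictly on one side and meets the $k$ lines, the rows and the columns in distinct points. For small $\eta$ and $\gamma$, sorting along $\Lambda$ numbers and reorients the functions in the same way for every selection. Adjust the $\sigma_p$ accordingly. Given $T$, use a selection whose union meets $\Gamma_0$ in $\Gamma_0\setminus T$. ☐

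A view of a plate is a cycle with quadrilaterals on some of its edges, much like the marked cycles in [10, Theorem 5]. Since drawings are unlabeled, we must prevent a rotated or reflected pattern from being mistaken for an example.

**Theorem 1.** *Each of the five classes has VC dimension $\Theta(s\log s)$. The lower bound holds for centrally symmetric polyhedra that all have the same prism graph.*

*Proof.* The upper bound follows from Lemma 2. For the lower bound, fix $T\subseteq\Gamma_0$ and take the list $\nu_1,\dots,\nu_n$ of Lemma 4.

*Construction.* Append $\mu_j=(1,a_n+j,(-1)^jB)$ for $j=1,\dots,8$, with $B$ so large that their signs alternate at every $d_p$. Then append the negatives of all $n+8$ vectors, which gives a cyclic list.

Insert a new vector into every gap except $\mu_2\mu_3$, $\mu_5\mu_6$, $\mu_6\mu_7$ and the three opposite gaps. The new vector is a positive combination of its two neighbors, so close to one of them that the two have the same sign at all $d_p$ with $p\in T$. That neighbor is chosen outside $\pm\{\mu_2,\mu_3,\mu_5,\mu_6,\mu_7\}$, and is the earlier one if both qualify. Opposite gaps receive opposite vectors.

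The resulting $M=4n+26$ normals define a thin, centrally symmetric plate $P_T$. For $p\in T$, they take at $d_p$ a sign vector $\tau_p$ that does not depend on $T$. Let $G_p$ and $W_p$ be the view and the wireframe that Lemma 1 assigns to $\tau_p$. They are parallel drawings of $P_T$ whenever $p\in T$. It remains to prove the converse in each class.

*Rigidity.* Suppose the normals of $P_T$ take $\tau$ at some $d$, and $\tau\circ g=\tau_p$ for a symmetry $g$. We claim that $p\in T$.

Call a position *isolated* if its sign differs from the signs of both neighbors. An inserted position is never isolated in $\tau$. The positions $\mu_2,\mu_3,\mu_5,\mu_6,\mu_7$ are isolated in $\tau_p$, so $g$ maps them to positions that were not inserted.

The only runs of three such positions are $\mu_5\mu_6\mu_7$ and its opposite. Replacing $d$ by $-d$ composes $g$ with a half-turn, so we may assume that $g$ fixes $\mu_6$. The reflection in $\mu_6$ sends $\mu_2$ to the position six steps after $\mu_6$, which was inserted. Hence $g$ is the identity. Then $\nu_1,\dots,\nu_n$ take $\sigma_p$, and $p\in T$.

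*Cameras that see half of the faces.* A point $c$ sees at most one of two opposite faces. If it sees half of all faces, it sees exactly those with $\langle\nu,c\rangle>0$. Its visible set is then that of the direction $c$, and its hidden set is the visible set of $-c$.

*Views.* Suppose $G_p$ is a view of $P_T$. The camera sees $M/2+1$ faces, which is half of them. The isomorphism matches the two bounded $M$-gons, and so induces a symmetry $g$ on their edges. A side is visible exactly when its edge on the $M$-gon borders a second bounded face. Thus rigidity applies.

*Scenes.* All parallel views of $P_T$ have as many bounded faces as $G_p$. If one is contained in $G_p$, it equals $G_p$, and the previous case applies.

*Wireframes.* Vertices of the prism have degree 3 and crossings have degree 4. Edges are recovered by going straight through crossings. An isomorphism from $W_p$ to a wireframe of $P_T$ therefore induces an isomorphism of prism graphs that matches the silhouettes. It acts on the sides as a symmetry, and it maps the visible faces onto the visible or the hidden faces. So the camera sees half of the faces, and rigidity applies again.

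Each class thus shatters at least $Lk/10$ graphs, using plates with $8n+52\le17k$ vertices. Choose $L$ maximal with $17k\le s$. Since $k=8L\cdot8^L$, we have $k=\Omega(s)$ and $L=\Omega(\log s)$. ☐

**Corollary 1.** *For $\epsilon\le1/8$ and $\delta\le1/100$, the sample size needed to PAC learn any of the five classes is $\Theta\big((s\log s+\log\frac1\delta)/\epsilon\big)$.*

*Proof.* Combine Lemma 2 with the bound for finite classes [10, Theorem 1], and Theorem 1 with the lower bound $\Omega((\mathrm{VCD}+\log\frac1\delta)/\epsilon)$ of [6]. ☐

## 4. LEARNING A THREE-DIMENSIONAL MODEL

From now on we consider view concepts, and ask the learner to return a polyhedron.

Repeated squaring by von Staudt's construction is the usual way to force large coordinates [12]. Replacing an incidence by strict inequalities on both sides is also standard [14, 19]. An ordinary chain of squarings breaks when one step is lost. In the following chain, any steps that survive form a chain again, because a single line separates a step from all earlier ones.

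**Lemma 5.** *For every $N$ there is a set $A$ of $3N+6$ vectors in an open half-space, consisting of six anchors and $N$ triples, and a list $\Phi$ of $32N+48$ vectors, none orthogonal to a member of $A$, with the following property.*

*Let $\Phi'$ be an equally long list of vectors with $b$-bit rational entries. Call $p\in A$ reproduced if $\Phi'$ takes, somewhere, the sign vector that $\Phi$ takes at $p$. If all anchors and $D\ge1$ whole triples are reproduced, then $b=\Omega(2^D)$.*

*Proof.* We treat the members of $\Phi$ and $\Phi'$ as linear forms, and write $(x,y)$ for $(x,y,1)$. The anchors are the unit vectors $e_1,e_2,e_3$ and
$$O=(1,1),\qquad U=(-1,5),\qquad V=(5,-1).$$
With $r_1=10$ and $r_{j+1}=10r_j^2$, triple $j$ is
$$Q_j=(r_j,\tfrac12),\qquad R_j=(2r_j,3r_j),\qquad S_j=(9r_j^2,4r_j).$$
The form $x+y+z$ is positive on $A$. The *basic forms* are
$$x,\quad y,\quad z,\quad x+y-3z,\quad4y-3z,\quad4y-5x$$
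and, for every $j$,
$$x-0.95r_jz,\quad x-1.5r_jz,\quad y-3.5r_jz,\quad x-2.1r_jy.$$
On $A$ they vanish only at unit vectors. For each basic form $f$, put the eight forms $f+\theta(\pm x\pm y\pm z)$ into $\Phi$. For small $\theta>0$, these agree in sign with $f$ wherever $f\ne0$ on $A$. They show every combination of signs at the unit vectors where $f=0$.

*Choosing witnesses.* For each reproduced $p$, choose $p'$ at which $\Phi'$ takes the required signs. We may choose $p'$ with $O(b)$ bits. Indeed, the system requiring each signed value to be at least 1 is feasible. It has a solution obtained by Cramer's rule from at most three of its inequalities.

*Recovering the basic forms.* Suppose two forms have the same signs at all $p'$ but one, where their signs are opposite. Then a positive combination vanishes there and keeps the other signs. Eliminating in this way, one unit vector at a time, gives for each basic form $f$ a form $f'$ with
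$$\operatorname{sign}f'(p')=\operatorname{sign}f(p)\in\{-,0,+\}\quad\text{for all reproduced }p.$$
The values of $x',y',z'$ on $e_1',e_2',e_3'$ form a positive diagonal matrix. Use these three forms as coordinates, scaled so that $O'=(1,1,1)$. The coefficients of each $f'$ then have the same signs as those of $f$. Rescale the witnesses other than the $e_i'$ to $z'=1$. We now drop the primes.

*Squaring.* The form $x+y-3z$ has become a positive multiple of $\alpha x+\beta y-z$, with $\alpha,\beta>0$. Its sign at $O$ gives $\alpha+\beta<1$. Since $y(V)<0$ and $x(U)<0$, its signs at $V$ and $U$ give $\alpha x(V)>1$ and $\beta y(U)>1$. Hence $x(V)y(U)>4$.

Let triple $j$ be reproduced. Its points have positive coordinates. The remaining basic forms, in the order listed, give
$$y(Q_j)<1,\qquad x(R_j)<y(R_j),\qquad x(V),\,x(S_i)<x(Q_j),$$
$$x(Q_j)<x(R_j),\qquad y(U),\,y(R_j)<y(S_j),\qquad\frac{x(Q_j)}{y(Q_j)}<\frac{x(S_j)}{y(S_j)},$$
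where $i<j$ is *any* reproduced triple. It follows that
$$x(S_j)>x(Q_j)\,y(S_j)>4,\qquad x(S_j)>x(Q_j)^2>x(S_i)^2.$$
For the last reproduced triple, therefore, $x(S)>2^{2^D}$. On the other hand,
$$x(S)=\frac{\det(S,e_2,e_3)\det(e_1,e_2,O)}{\det(e_1,e_2,S)\det(O,e_2,e_3)}.$$
The right side is invariant under linear changes of coordinates and rescaling of the five vectors. Evaluating it on the original witnesses gives a rational number with $O(b)$ bits. ☐

The next lemma forces a hypothesis to identify its faces in the same way in all views.

**Lemma 6.** *Given $\Sigma\subseteq\{+,-\}^n$, one can compute in polynomial time plane graphs $G_*$ and $G^+_\sigma,G^-_\sigma$ for $\sigma\in\Sigma$ such that, with $s=2n+22$:*

*(a) If a sorted list takes each $\sigma\in\Sigma$ at an upward direction, then all these graphs are parallel views of one rational polyhedron with $s$ vertices.*

*(b) Let $P'$ have at most $s$ vertices and have $G_*$ as a view. Then $P'$ has faces whose outer normals $\nu'_0,\dots,\nu'_n$ take $(+,\sigma)$ whenever both $G^+_\sigma$ and $G^-_\sigma$ are views of $P'$. Here views may be parallel or perspective.*

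*Proof.* Take a combinatorial prism with $M=n+8$ sides. In counterclockwise order, these are the sides $1,\dots,n$, five *markers* and three *closing sides*. Cut off the top vertices between markers 1 and 2, between markers 2 and 3, and between markers 4 and 5. The result $\Pi$ has $2M+6=s$ vertices. Its top has $M+3$ edges and its bottom has $M$. The markers have $5,6,5,5,5$ edges. The other faces are quadrilaterals and three triangles.

Let $G_*$ consist of all faces but the bottom. Let $G^+_\sigma$ consist of the top, the triangles, the closing sides and the sides $i$ with $\sigma_i=+$. Let $G^-_\sigma$ consist of the faces not in $G^+_\sigma$. Since $\Pi$ is cubic, and each of these face sets and its complement are connected through edges, each is a disc. We draw it as seen from outside.

(a) Let the list take $\sigma$ at the upward direction $d_\sigma$. Give marker $j$ the normal $(1,a_n+j,-B)$, with $B$ so large that it is hidden from every $d_\sigma$. Choose $R$ so large that all $n+5$ normals are positive on $d_*=(R,0,1)$. Give the closing sides the normals $(0,1,C)$, $(-1,0,C)$ and $(0,-1,C)$, with $C$ so large that they are visible from $d_*$ and every $d_\sigma$.

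Form the plate, and cut off the three vertices by nearly horizontal planes. The views from generic directions near $d_*$, $d_\sigma$ and $-d_\sigma$ are $G_*$, $G^+_\sigma$ and $G^-_\sigma$. A small perturbation makes the face planes rational and preserves these views.

(b) Assume that some $G^-_\sigma$ is a view, since otherwise there is nothing to prove. The view $G_*$ uses all vertices of $P'$, so the faces hidden in it dissect an $M$-cycle by chords. No bounded face of $G_*$ is an $M$-gon, but one of $G^-_\sigma$ is. Hence there are no chords, and $P'$ has the combinatorial type of $\Pi$. Let $\nu'_0$ be the normal of its top and $\nu'_i$ that of side $i$.

An isomorphism from $G^+_\sigma$ to a view of $P'$ preserves the top and the set of triangles. The triangles lie around the top at gaps $2$, $3$ and $M-2$. These gaps are distinct, so every edge of the top is fixed. Likewise, an isomorphism from $G^-_\sigma$ preserves the bottom and the asymmetric run $5,6,5,5,5$, so it fixes every edge of the bottom.

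Thus the cameras $c^+$ and $c^-$ see exactly the intended faces. We may take both to be points. Then $\nu'_0,\dots,\nu'_n$ take $(+,\sigma)$ at $c^+-c^-$. ☐

**Theorem 2.** *For every large even $s$ there are a rational polyhedron with $s$ vertices and a distribution on its parallel views with the following property. Every polyhedron with at most $s$ vertices and $b$-bit rational coordinates, whose parallel or perspective view concept has error below $1/20$, satisfies $b=2^{\Omega(s)}$.*

*Proof.* Let $n=(s-22)/2$, and apply Lemma 5 with $N=\lfloor(n-48)/32\rfloor$. Pad $\Phi$ to length $n$ and perturb it generically, keeping the signs of the original members on $A$. Since $A$ lies in an open half-space, we may regard it as a planar point set and sort along a suitable line. This only renumbers and reorients the forms. Apply Lemma 6 to the sign vectors of the members of $A$.

Give probability $1/20$ to $G_*$ and to each of the twelve graphs belonging to anchors. Spread the remaining $7/20$ evenly over the $6N$ graphs belonging to triples.

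A hypothesis with error below $1/20$ has the first thirteen graphs as views, and it misses fewer than $6N/7$ of the others. By Lemma 6(b), its face normals reproduce all anchors and more than $N/7$ triples. These normals can be computed as cross products of edge vectors, so they have $O(b)$ bits. Lemma 5 gives $b=\Omega(2^{N/7})$. ☐

In particular, a learner that writes such a polyhedron in binary needs time $2^{\Omega(s)}$, without any complexity assumption.

The exponent has the right order for targets whose face planes, together with the plane at infinity, are in general position. Their view concepts are fixed by strict inequalities of degree at most four in $O(s)$ variables, with bounded integer coefficients. Such a system, if solvable, has a rational solution with $2^{O(s)}$ bits [1].

For plane patterns, the consistency problem is NP-complete [10, Theorem 6]. For polyhedra, Lemma 6 transfers Mnëv's theorem.

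**Theorem 3.** *Given $s$ in unary and a set of plane graphs labeled positive or negative, it is $\exists\mathbb R$-complete to decide whether the view concept of some polyhedron with at most $s$ vertices is consistent with them. This holds for either kind of camera, even with positive examples only.*

*Proof.* Given real vertices, a real RAM can list in polynomial time the cells of the arrangement of face planes and their views. So the problem is in $\exists\mathbb R$ [9].

For hardness, we reduce from realizability of a uniform rank 3 oriented matroid on $\{0,\dots,n\}$, which is $\exists\mathbb R$-complete [15, 19]. Its $n^2+n+2$ topes can be listed in polynomial time, are closed under negation, and determine it [2]. Reorient and renumber so that $(0,i,j)$ is positively oriented for all $0<i<j$. Apply Lemma 6 to $\Sigma=\{\sigma:(+,\sigma)\text{ is a tope}\}$.

In a realization we may assume $\nu_0=(0,0,1)$. A rotation about the vertical axis and positive scalings make the other vectors a sorted list, so (a) gives a consistent polyhedron.

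Conversely, by (b), a consistent polyhedron has $n+1$ normals that take all the topes. Since $n+1$ planes through the origin form at most $n^2+n+2$ regions, these normals take no other sign vector. They therefore realize the oriented matroid. ☐

## 5. LEARNING WITH LARGER POLYHEDRA

Lemma 6 uses the exact number of vertices, and Theorem 2 needs a small error. Under parallel projection both conditions can be relaxed, at the cost of a smaller exponent. We substitute small copies of a configuration for its points, a device from geometric Ramsey theory [16].

**Theorem 4.** *There is $c>0$ such that the following holds for every $K\ge2$ and all sufficiently large $s$. There are a plate with at most $s$ vertices and a distribution on its parallel views, such that every polyhedron with at most $Ks$ vertices and $b$-bit rational coordinates, whose parallel views have total probability at least $1/K$, satisfies $b\ge2^{s^{c/\log K}}$.*

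*Proof.* Let $M=\lfloor s/2\rfloor$. Let $t=O(\log K)$ be minimal with $(11/12)^t<1/(39K^2)$, and let $N$ be maximal with $176(3N+6)^t\le M$.

*Directions.* Regard $A$ and $\Phi$ from Lemma 5 as points and affine functions on the plane $z=1$, after a change of coordinates. Surround the points by disjoint discs on which no function vanishes. Place in each disc a shrunken copy of the points and discs, with its own copy of $\Phi$, and repeat.

This gives a tree of depth $t$ in which every inner node carries a copy of $(A,\Phi)$. The leaves are our viewing directions. The total number of functions is $n\le22(3N+6)^t\le M/8$.

Draw a leaf by walking down from the root, choosing each anchor with probability $1/12$ and each other child with probability $1/(6N)$.

*The plate.* Perturb the $n$ functions so that their gradients have distinct directions. Add $M-n$ *marker* normals to obtain the normals of a plate, indexed by $\mathbb Z_M$. By giving marker $i$ a third coordinate of large absolute value, we can prescribe for it a sign $w_i$ that is the same at all leaves. The examples are the views from generic directions near the leaves.

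We choose $w$ with the following property. For any four distinct symmetries $g_1,\dots,g_4$, all 16 sign patterns occur as $(w_{g_1(i)},\dots,w_{g_4(i)})$ at indices $i$ whose four images are markers.

A random $w$ works. Two distinct symmetries agree at no more than two indices, so at least $M/2-12$ indices have four distinct markers as images. Each such quadruple meets at most 16 quadruples, so $\Omega(M)$ of them are disjoint. The failure probability is at most $16(2M)^4(15/16)^{\Omega(M)}<1$.

*Few alignments.* Let $P'$ be a polyhedron as in the statement. It has at most $3Ks$ edges, and hence at most $13K$ faces that are $M$-gons. For each leaf whose view is a parallel view of $P'$, fix a direction and an isomorphism. These give an $M$-gon $F$ of $P'$ and a cyclic numbering $g$ of its edges. The face across edge $e$ is visible exactly when side $g(e)$ of the plate is visible from the leaf.

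For a fixed $F$, at most three numberings occur. Otherwise the normals of the neighbors of $F$ would show all 16 sign patterns on four directions $d_1,\dots,d_4$. But there is a nontrivial relation $\sum\lambda_jd_j=0$, and no normal has the sign of $\lambda_j$ on $d_j$ for every nonzero $\lambda_j$.

So at most $39K$ pairs $(F,g)$ occur. One of them is shared by a set $Z$ of leaves with probability at least $1/(39K^2)>(11/12)^t$.

*A surviving copy.* Call a node *live* if its subtree meets $Z$. If the live children of every node had total probability at most $11/12$, then $Z$ would have probability at most $(11/12)^t$. Hence at some node they have more. At that node all anchors and more than $N/2$ whole triples are live.

On the functions of this node, every leaf below a child has the same signs as that child. The normals of the corresponding neighbors of $F$ therefore reproduce all live children. Lemma 5 gives $b=\Omega(2^{N/2})$, and $N\ge s^{1/(2t)}$ for large $s$. ☐

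## 6. DISCUSSION

The linear sample size for plane patterns rests on the small number of planar graphs. Once faces can be hidden or edges can cross, the drawings also reveal geometry. Theorem 1 shows that this costs a factor $\Theta(\log s)$, already for a single convex object.

Theorems 2 to 4 concern hypotheses that are polyhedra. As in [10], size is measured by the number of vertices, and the targets in Theorems 2 and 4 themselves have long coordinates. Prediction alone remains easy. A polyhedron has only $O(s^3)$ views [17], so storing the positive examples is a polynomial-time PAC learner for view concepts. The exponential cost arises from fitting the views to one solid of comparable size.

It remains open whether a polynomial-time learner can reach the sample size of Corollary 1, and whether Theorem 4 holds for perspective cameras.
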